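# Polynomial Width Suffices for Every Connectivity Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

A network wired as a directed acyclic graph (DAG) can have exponentially many input–output paths. The convergence theorem of Chen et al. for such networks requires a width that grows with the number of paths, and exponentially with the number of nodes. We remove both dependences for ReLU networks whose initial outputs are of order one. On every DAG, gradient descent on all layers converges at the rate set by the Neural Network Gaussian Process (NNGP) kernel, at a width polynomial in the number of edges. The width does not depend on the condition number of this kernel, which can be exponential in the depth. We also determine the kernel's least eigenvalue, up to polynomial factors, by a path count. For general activations, we replace the exponential factor by sensitivities computed along the graph. These give polynomial width for tanh on densely connected graphs. For GELU, we show that exponential width is necessary.

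## 1 Introduction

Modern architectures combine parameterized layers and skip connections in many ways, and DAGs describe them all. Chen, Huang, Gong, Hanin and Wang [1] studied how the graph affects training. Consider a graph with $H$ nodes and $P_H$ input–output paths, trained on $N$ samples, and let $\lambda=\lambda_{\min}(K^{(H)})$ be the least eigenvalue of its NNGP kernel. Their Theorem 3.1 states that

$$|y-u(k)|^2\le(1-\eta\lambda/2)^k\,|y-u(0)|^2 \tag{1}$$

for small learning rates $\eta$, at width

$$m=\Omega\Big(\max\Big\{\frac{(NP_H)^4}{\lambda^4},\ \frac{NP_HH}{\delta},\ \frac{(NP_H)^2\log(HN/\delta)\,2^{O(H)}}{\lambda^2}\Big\}\Big).\tag{2}$$

They then relate $\lambda$ to the graph through an upper bound, which by itself guarantees no rate. This leaves two questions.

- **Q1:** Must the width grow with $P_H$, or exponentially with $H$?
- **Q2:** Which feature of the graph bounds $\lambda$ from below?

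The main obstacle is that ReLU features have nonzero means. When branches merge, these means add up and the features of different inputs become nearly parallel. After many merges, $\lambda$ is exponentially smaller than the diagonal entry $Q$ of the kernel. Concentration gives errors of order $Q/\sqrt m$, so approximating the kernel to accuracy $\lambda$ would take exponential width. We avoid this approximation and propagate a one-sided matrix inequality instead.

Our contributions are as follows.

- For ReLU with initial outputs of order one, (1) holds on every DAG at width $\mathrm{poly}(H)(N/\lambda_*)^4$, up to the dependence on $\delta$ and logarithms. Here $\lambda_*$ depends only on the inputs (Theorem 3.1).
- We bound $\lambda$ on both sides by a path count (Lemma 3.3).
- For general activations and a standard Gaussian readout, we prove a rate at least as fast as (1), under a width condition computed from the graph (Theorem 4.2). For GELU, no subexponential condition is possible (Proposition 4.4).

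## 2 Related works

### 2.1 Global convergence of deep networks

The factor $2^{O(H)}$ comes from the analysis of fully connected networks by Du et al. [2]. Later work lowered the power of $N$ at fixed depth [3, 4]. Width polynomial in the depth is known for ReLU chains and certain scaled residual networks [5, 6]. Banerjee et al. [7] bound the Hessian of smooth chains polynomially in the depth after reducing the initialization variance.

For general DAGs, Zhu, Liu and Belkin [8] prove a transition to linearity at fixed depth $L$, with a Hessian bound of order $(\log m+R)^{L^2}/\sqrt m$ in a ball of radius $R$. Wang [9] treats broad architectures and obtains convergence to a neighborhood of a stationary point. We know of no earlier width bound that is polynomial in the size of an arbitrary graph and independent of the kernel's condition number.

### 2.2 Kernels and signal propagation

Several of our tools are borrowed.

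- Kernels of computation graphs and their power series are from [10], and the sensitivities of Section 4 extend the chain recursions of [11].
- Propagation of a least eigenvalue through an entrywise power series appears in [12].
- Sparse activation changes, and the splitting of Jacobians into blocks of coordinates, are ideas of [5].
- The last optimization step follows [13], and the role of the output scale is explained in [14].
- Unstable variance fixed points of GELU are discussed in [15].

## 3 Every topology trains at polynomial width

### 3.1 Problem setup and notation

We use the model of [1]. The nodes $0,\dots,H$ are topologically ordered, and each lies on a path from $0$ to $H$. Parallel edges are allowed. Node $0$ holds the input $X^{(0)}=x$. An edge leaving node $t$ carries either $X^{(t)}$ (a skip edge) or $\sqrt{c_\sigma/m}\,\sigma(WX^{(t)})$ (a parameterized edge). Each node sums what it receives, and the output is $u=a^\top X^{(H)}$.

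The activation $\sigma$ is Lipschitz and nonconstant, and $c_\sigma=1/\mathbb E\sigma(\xi)^2$. Throughout, $\xi$ denotes a standard Gaussian. The matrices $W$ start with independent $\mathcal N(0,1)$ entries, and $a\sim\mathcal N(0,\nu^2I)$. All weights follow gradient descent on $\frac12|y-u|^2$, using a fixed version of $\sigma'$. For ReLU we take $\sigma'(0)\in[0,1]$.

The inputs are unit vectors in $\mathbb R^m$ orthogonal to the all-ones vector $\mathbf 1$, with Gram matrix $K^{(0)}$. If no skip edge leaves node $0$, only $K^{(0)}$ matters, so unit inputs of any dimension are covered.

Number the parameterized edges $1,\dots,n-1$ by increasing tail, and give the readout the index $n$, with $W_n=a^\top$. Without parallel edges, $n\le H^2+1$. Let $Z_e$ be the input of $e$ and $Y_e$ its output. Then

$$Z_e=A_{e0}\,x+\sum_f A_{ef}Y_f .$$

Here $A_{ef}$ counts the skip-only paths, possibly empty, from the head of $f$ to the tail of $e$, and $A_{e0}$ counts those from node $0$. Such sums run over $1\le f<e$.

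The NNGP kernel of $Z_e$ is

$$K_e=A_{e0}^2K^{(0)}+c_\sigma\,\mathbb E\Big[\Big(\sum_fA_{ef}\sigma(g_f)\Big)\Big(\sum_fA_{ef}\sigma(g_f)\Big)^{\!\top}\Big],$$

with independent $g_f\sim\mathcal N(0,K_f)$. Its diagonal is a constant $q_e>0$. We write $\Gamma_e=K_e/q_e$, $K^{(H)}=K_n$ and $Q=q_n$.

### 3.2 Linear convergence of ReLU networks

For $c\in[-1,1]$, let

$$T(c)=\int_0^c\Big(1-\frac{\arccos t}{\pi}\Big)dt .$$

This is the covariance of $\sqrt2\,\xi_+$ and $\sqrt2\,\xi'_+$ when $\xi,\xi'$ have correlation $c$. We apply $T$ to matrices entrywise.

Set $\lambda_*=\lambda_{\min}(K^{(0)})$. If no skip edge leaves node $0$, we may instead take $\lambda_*=\lambda_{\min}(T(K^{(0)}))$. The latter is positive whenever no two inputs are parallel, since $T$ has nonnegative Taylor coefficients and infinitely many are positive.

**Theorem 3.1 (Linear convergence of every ReLU DAG).** *There are absolute constants $C,c$ with the following property. Let $\sigma$ be ReLU, and suppose that $\lambda_*>0$, $|y_i|\le1$, $\nu^2\le1/Q$ and $\delta\in(0,1)$. If*

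$$m\ge\Big(Cn\log\frac{2nNm}{\delta}\Big)^{c}\Big(\frac N{\lambda_*}\Big)^4+\frac{Cn^4N^2}{\delta},\tag{3}$$

*then with probability at least $1-\delta$, inequality (1) holds for all $k\ge0$ and all $0<\eta\le 1/(2N(Q+n))$. Moreover, $\lambda\ge\lambda_*P_H/(2n^2)$.*

**Remark 3.2.** The theorem in [1] does not specify the law of $a$, but its proof uses $|y-u(0)|=O(\sqrt N)$. Since $u_i(0)$ has variance about $\nu^2Q$, our condition $\nu^2\le1/Q$ expresses the same normalization. Theorem 4.2 treats $\nu=1$ on all graphs, under a different width condition.

### 3.3 How does the least eigenvalue propagate?

Define $\Pi_e=A_{e0}^2+\sum_fA_{ef}^2\Pi_f$ and $\Pi=\Pi_n$. Thus $\Pi$ counts the ordered pairs of input–output paths that use the same parameterized edges.

**Lemma 3.3 (Path rule).** *For ReLU,*

$$1\le\sqrt Q\le P_H\le\Pi\qquad\text{and}\qquad \lambda\ge\frac{\lambda_*\Pi}{2n^2}.$$

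*If $N\ge2$, then also $\lambda\le2\Pi$.*

**Lemma 3.4 (Least eigenvalue at finite width).** *For ReLU, under (3), the Gram matrix of the initial features $X_1^{(H)},\dots,X_N^{(H)}$ has least eigenvalue at least $0.9\lambda$ with probability at least $1-\delta$.*

Three examples show the range of behavior.

**DAG#1 (sequential).** A chain has $P_H=\Pi=Q=1$.

**DAG#2 (stacked parallel pairs).** Stack $L$ cells, each made of two parallel parameterized edges. Then $P_H=\Pi=2^L$ and $Q=(2+2/\pi)^L$. For $N\ge2$ this gives $\lambda/Q\le2(1+1/\pi)^{-L}$, so the kernel is exponentially ill-conditioned.

**DAG#3 (complete).** If all pairs of nodes are joined by parameterized edges, then $P_H=\Pi=2^{H-1}$.

In all three cases, (2) is exponential in the size of the graph and (3) is polynomial.

## 4 Other activations: the sensitivity of a DAG

Let $\phi_f$ be the positive multiple of $t\mapsto\sigma(\sqrt{q_f}\,t)$ with $\mathbb E\phi_f'(\xi)^2=1$. Define $\psi_{ef}$, $\alpha_{ef}\ge0$ and $\alpha_{e0}$ by

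$$\psi_{ef}(t)=A_{ef}\sqrt{c_\sigma/q_e}\;\sigma(\sqrt{q_f}\,t)=\alpha_{ef}\phi_f(t),\qquad \alpha_{e0}=A_{e0}/\sqrt{q_e}.$$

With independent $\xi_f$, we have $\alpha_{e0}^2+\mathbb E(\sum_f\psi_{ef}(\xi_f))^2=1$. Put

$$\varrho_{ef}=\mathbb E\Big[\psi'_{ef}(\xi_f)\,\xi_f\sum_g\psi_{eg}(\xi_g)\Big].$$

The numbers $\varrho_{ef}$ transmit changes of norm, and the numbers $\alpha_{ef}^2$ transmit squared changes of direction.

**Definition 4.1 (Sensitivities).** Set

$$\rho_e=\max\Big\{1,\sum_f|\varrho_{ef}|\rho_f\Big\},\qquad s_e=\max\Big\{1,\ \sum_f|\varrho_{ef}|s_f,\ \Big(\sum_f\alpha_{ef}^2s_f^2\Big)^{1/2}\Big\},$$

and let $\rho=\max_e\rho_e$ and $s=\max_es_e$. Set $w_n=1$ and $w_f=\sum_{e>f}\alpha_{ef}^2w_e$. Finally, let

$$\Theta=Q\sum_ew_e,\qquad \mu=Q\sum_ew_e\lambda_{\min}(\Gamma_e),$$

so that $\lambda\le\mu\le\Theta$.

Let $B\ge1$ bound every $|\psi_{ef}(0)|$, $\sup|\psi_{ef}'|$ and $\sup|\phi_f'|$. We assume one of two regularity conditions.

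- **(S)** Each $\phi_f'$ is $B$-Lipschitz.
- **(V)** Each $\phi_f'$ has total variation at most $B$.

**Theorem 4.2 (General activations).** *Let $\nu=1$, $|y_i|\le\sqrt Q$, $\mu>0$ and $\kappa=1+NQs^2/\mu$. Take $j=2$ under (S) and $j=4$ under (V). If*

$$m\ge\Big(CnB\rho\log\frac{2nNm}\delta\Big)^c\kappa^j,$$

*then with probability at least $1-\delta$, inequality (1) holds with $\mu$ in place of $\lambda$, for all $k\ge0$ and all $0<\eta\le1/(2N\Theta)$.*

Call a node a *cut node* if it lies on every input–output path. Let $\mathsf d$ be the largest directed distance from a node to the set of cut nodes. Let $\bar A\ge1$ be the largest number of skip-only paths between two nodes.

**Corollary 4.3 (Sigmoidal activations).** *Let $\sigma$ be odd, bounded, nondecreasing and concave on $[0,\infty)$, with Lipschitz derivative. Examples are tanh and erf. Let $\lambda_\dagger=\lambda_{\min}(K^{(0)})$. If the only edge leaving node $0$ is parameterized, $\lambda_\dagger$ may instead be the least NNGP eigenvalue after that edge. Assume $\lambda_\dagger>0$. Then Theorem 4.2 applies when*

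$$m\ge\Big(C_\sigma n\bar A\log\frac{2nNm}{\delta}\Big)^{c'(\mathsf d+1)}\Big(\frac N{\lambda_\dagger}\Big)^2 ,$$

*where $c'$ is absolute. With $\eta=1/(2N\Theta)$, the loss halves every $O_\sigma(N/\lambda_\dagger)$ steps.*

The complete DAG has $\bar A=1$ and $\mathsf d\le1$. It therefore trains at polynomial width, in a number of steps independent of $H$.

Some condition on the activation is unavoidable, even within the analytic class of [1].

**Proposition 4.4 (Exponential width can be necessary).** *Let $\sigma$ be GELU or SiLU. Take a chain of $H$ parameterized edges with $N=1$ and $\nu=1$, so that $\lambda=1$. There are $C,p>0$ such that, if $m\ge C$ and $H\ge C\log m$, then with probability at least $p$, inequality (1) fails at $k=1$ for all sufficiently small $\eta$.*

## 5 Conclusion

For ReLU networks with normalized initial outputs, no connectivity pattern requires exponential width, and a path count governs the rate. Three limitations remain.

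- Our proof gives $c=232$. We have not optimized it, and on a ReLU chain our power of the depth is worse than that of [6].
- For ReLU with $\nu=1$, Theorem 4.2 depends on $Q/\mu$, which can be exponential.
- Theorem 3.1 makes the width polynomial, but its bound on the number of steps still involves $Q/\lambda$.

## References

[1] W. Chen, W. Huang, X. Gong, B. Hanin, Z. Wang. Deep architecture connectivity matters for its convergence: a fine-grained analysis. arXiv:2205.05662.

[2] S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. arXiv:1811.03804.

[3] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML 2020.

[4] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612.

[5] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. arXiv:1811.03962.

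[6] D. Zou, Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS 2019.

[7] A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Restricted strong convexity of deep learning models with smooth activations. arXiv:2209.15106.

[8] L. Zhu, C. Liu, M. Belkin. Transition to linearity of general neural networks with directed acyclic graph architecture. arXiv:2205.11786.

[9] Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.

[10] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS 2016.

[11] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS 2016.

[12] N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523.

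[13] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML 2019.

[14] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[15] D. Roberts, S. Yaida, B. Hanin. The Principles of Deep Learning Theory. arXiv:2106.10165.

[16] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## A Proof of Theorems 3.1 and 4.2

Let $J(\theta)$ be the Jacobian of the $N$ outputs with respect to all weights, and let $J_0=J(\theta_0)$ be its initial value. The proof has three steps.

1. Bound the singular values of $J_0$.
2. Show that $J$ changes little in a ball around $\theta_0$.
3. Show that gradient descent converges inside that ball.

**Conventions.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants. Put

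$$\ell=\log(2nNm/\delta),\qquad t_0=C_1\ell,\qquad \iota=\sqrt{t_0/m},\qquad \Xi=C_0nB\rho\,\ell .$$

We fix $C_1$ large, and then $C_0$ much larger than all other constants. We assume $m\ge\Xi^{100}$ and $\nu\le1$. Each of the fewer than ten random events used below fails with probability at most $\delta/10$, after a union bound over samples and edges.

We use the following standard bounds [16]. Each holds with probability at least $1-2e^{-t}$, with $1\le t\le m$ in the second and third.

- If $U$ has independent centered entries of sub-Gaussian norm at most $\varsigma$, then $|\langle v,U\rangle|\le C\varsigma|v|\sqrt t$ for fixed $v$.
- An average of $m$ i.i.d. products of variables with sub-Gaussian norms $\varsigma,\varsigma'$ is within $C\varsigma\varsigma'\sqrt{t/m}$ of its mean.
- For fixed $V\in\mathbb R^{m\times m}$ and $\zeta\sim\mathcal N(0,I)$, we have $\big||V\zeta|^2-\|V\|_F^2\big|\le C\|V\|^2\sqrt{mt}$.
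- A $k\times k$ standard Gaussian matrix has norm at most $2\sqrt k+\sqrt{2t}$.

Differentiating the Gaussian density gives one more fact.

**(G)** If $|F(x)|\le M(1+x^2)$, then the first two derivatives of $\tau\mapsto\mathbb EF(\tau\xi)$ are bounded by $CM$ on $[1/2,2]$.

**Normalized network.** For one sample, let $h_e=Z_e/\sqrt{q_e}$, $\tau_e=|h_e|$ and $z_e=W_eh_e$. Then

$$h_e=\alpha_{e0}x+m^{-1/2}\sum_f\psi_{ef}(z_f),\qquad u=\sqrt Q\,z_n .$$

Let $\hat\Gamma_e$ be the Gram matrix of $h_e$ over the samples, and let $\mathcal F_e$ be generated by $W_1,\dots,W_e$.

Define $w_{ff}=1$ and $w_{ef}=\sum_{f\le g<e}\alpha_{eg}^2w_{gf}$, so that $w_{nf}=w_f$. The definitions give

$$\sum_f\alpha_{ef}^2s_f^2\le s_e^2,\qquad \sum_f\alpha_{ef}s_f\le\sqrt n\,s_e,\qquad w_{ef}s_f^2\le s_e^2,\qquad \alpha_{ef}\le B .$$

Let $D_f=\mathrm{diag}\,\phi_f'(z_f)$, with $D_n=0$. For $f<e$, define

$$V_{ef}=m^{-1/2}\Big(\alpha_{ef}I+\sum_{f<g<e}\alpha_{eg}D_gW_gV_{gf}\Big),\qquad S_{ef}=W_eV_{ef}.$$

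Backpropagation gives $\nabla_{W_e}u=\sqrt Q\,b_eh_e^\top$, where $b_n=1$ and $b_f=D_fV_{nf}^\top a$.

### A.1 Lemmas

**Lemma A.1 (Adapted sums).** *For $1\le f<n$, let $U_f,U_f'\in\mathbb R^m$ be adapted to a filtration. Suppose that, given the past, their coordinate pairs are i.i.d. with sub-Gaussian norms at most $\varsigma_f,\varsigma_f'$. Let $U_0,U_0'\perp\mathbf 1$ be fixed, with norms at most $\varsigma_0\sqrt m$ and $\varsigma_0'\sqrt m$. Under $\mathbb E^*$, let $(u_f,u_f')$ be independent scalar pairs with the realized conditional laws. For $1\le t\le m$, with probability at least $1-Cn^2e^{-t}$,*

$$\Big|\frac1m\Big\langle\sum_{f\ge0}U_f,\sum_{f\ge0}U'_f\Big\rangle-\frac{\langle U_0,U_0'\rangle}m-\mathbb E^*\Big[\sum_fu_f\sum_fu'_f\Big]\Big|\le C\sqrt{\frac tm}\sum_{f\ge0}\varsigma_f\sum_{f\ge0}\varsigma'_f .$$

**Lemma A.2 (Forward pass).** *With high probability, for all samples and all $e$, we have $|\tau_e^2-1|\le\Xi^3\iota$, and every entry of $\hat\Gamma_e-\Gamma_e$ is at most $\Xi^6\iota s_e^2$ in absolute value.*

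**Lemma A.3 (Jacobian blocks).** *With high probability, the following hold for all samples and all $f<e$.*

1. *$\|V_{ef}\|\le\Xi^7m^{-1/2}s_e/s_f$.*
2. *For every $k\ge1$, each submatrix of $S_{ef}$ with at most $k$ rows and $k$ columns has norm at most $\Xi^7\sqrt{k/m}\,s_e/s_f$. For $e=n$ this bound may be multiplied by $\nu$.*
3. *$\big||b_f|^2-\nu^2w_f\big|\le\nu^2\Xi^{16}\iota\,s_n^2/s_f^2$.*

**Lemma A.4 (Stability in a ball).** *Fix $R>0$ and $\epsilon\ge2\Xi^{16}sR/\sqrt m$, and let $\bar\epsilon=\max(\epsilon,m^{-1/2})$. Put $\omega=\Xi\bar\epsilon$ under (S) and $\omega=\Xi\bar\epsilon^{1/3}$ under (V). If $\omega\le\Xi^{-32}$, then with high probability,*

$$\sup_{|\theta-\theta_0|\le R}\|J(\theta)-J_0\|\le\sqrt{NQ}\;\Xi^{25}s\,(\nu\omega+\epsilon).$$

**Lemma A.5 (Descent).** *Let $\mu>0$. Suppose that $J_0J_0^\top\succeq0.9\mu I$ and $\eta\|J_0\|^2\le0.55$. Suppose also that $\|J(\theta)-J_0\|\le\sqrt\mu/25$ whenever $|\theta-\theta_0|\le4|y-u(0)|/\sqrt\mu$. Then (1) holds with $\mu$ in place of $\lambda$.*

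### A.2 Proofs of lemmas

**Proof of Lemma A.1.** Subtract the conditional means, which are multiples of $\mathbf 1$, and expand the inner product. Each centered vector has norm at most $C\sqrt m$ times its sub-Gaussian bound.

Apply the first standard bound, conditionally on the past, to the inner product of each centered vector with $\mathbf 1$, with $U_0$ or $U_0'$, and with each earlier centered vector. Apply the second to the two centered vectors with the same index. What remains is $\langle U_0,U_0'\rangle/m$, the product of the summed means, and the sum of the conditional covariances. This is the stated main term. ∎

**Proof of Lemma A.2.** Apply Lemma A.1 with $t=t_0$ to $\sqrt m\,h_e$ for each pair of samples. While the earlier $\tau_f$ lie in $[1/2,2]$, its error is at most $Cn^2B^2\iota$.

For a single sample, the main term is $\alpha_{e0}^2+\mathbb E(\sum_f\psi_{ef}(\tau_f\xi_f))^2$. When all $\tau_f=1$, it equals $1$ and has derivative $\varrho_{ef}$ in $\tau_f^2$. By (G),

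$$|\tau_e^2-1|\le\sum_f|\varrho_{ef}||\tau_f^2-1|+Cn^2B^2\Big(\iota+\max_f|\tau_f^2-1|^2\Big).$$

Since $(\Xi^3\iota)^2\le\iota$, induction gives $|\tau_e^2-1|\le2Ce\rho_en^2B^2\iota\le\Xi^3\iota$.

For two samples, rescale the Gaussian variables in the main term to unit variance. This costs at most $Cn^2B^2\Xi^3\iota$, and the resulting correlations are within $C\Xi^3\iota$ of the entries of $\hat\Gamma_f$. By the Hermite expansion, $\mathrm{Cov}(\psi_{ef}(\xi),\psi_{ef}(\xi'))$ is $\alpha_{ef}^2$-Lipschitz in the correlation. So the largest entrywise errors $\mathcal E_e$ satisfy

$$\mathcal E_e\le\sum_f\alpha_{ef}^2\mathcal E_f+Cn^2B^2\Xi^3\iota .$$

Induction gives $\mathcal E_e\le Cen^2B^2\Xi^3\iota s_e^2\le\Xi^6\iota s_e^2$. ∎

**Proof of Lemma A.3.** We first prove a one-step estimate. Suppose that vectors $\pi_g$ are such that, given the past, the coordinate pairs of $(z_g,\pi_g)$ are i.i.d. centered Gaussians. Let $d_g^2$ be the variance of the second coordinate and $o_g$ the covariance. Put

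$$\tilde p_e=m^{-1/2}\sum_g\psi'_{eg}(z_g)\odot\pi_g,\qquad M_e=\max_{g<e}\frac{d_g}{s_g},\qquad O_e=\max_{g<e}\frac{|o_g|}{s_g}.$$

Let $\varepsilon=Cn^{3/2}B^2(\Xi^3\iota+\sqrt{t/m})$. On the event of Lemma A.2, outside a set of probability $Cn^3e^{-t}$, we claim that for all $e$,

$$|\langle h_e,\tilde p_e\rangle|\le s_e(O_e+\varepsilon M_e),\qquad \Big||\tilde p_e|^2-\sum_g\alpha_{eg}^2d_g^2\Big|\le s_e^2\big(\varepsilon M_e^2+CnB^2O_e^2\big).\tag{4}$$

Apply Lemma A.1. The sub-Gaussian norms of the summands $\psi'_{eg}(z_g)\odot\pi_g$ add up to at most $CB\sqrt n\,M_es_e$, so its errors are covered by $\varepsilon$. In the main terms, write a coordinate of $\pi_g$ as $(o_g/\tau_g)\xi_g$ plus an independent Gaussian.

By (G), the first main term is $\sum_g(\varrho_{eg}+O(nB^2\alpha_{eg}\Xi^3\iota))\,o_g$. Since $|o_g|\le2d_g$ and $\sum_g|\varrho_{eg}|s_g\le s_e$, the first bound follows. The second main term is

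$$\sum_g\mathbb E\psi'_{eg}(\tau_g\xi)^2\Big(d_g^2-\frac{o_g^2}{\tau_g^2}\Big)+\mathbb E\Big(\sum_g\psi'_{eg}(\tau_g\xi_g)\xi_g\frac{o_g}{\tau_g}\Big)^2 .$$

Here $\mathbb E\psi'_{eg}(\tau_g\xi)^2=\alpha_{eg}^2(1+O(B^2\Xi^3\iota))$ by (G), and the terms involving $o_g$ are at most $CnB^2O_e^2s_e^2$. This proves (4).

*Part 1.* Fix $v$ with $|v|=s_f\sqrt m$, and let $p_e=V_{ef}v$. Take $\pi_g=W_gp_g$ for $g>f$ and $\pi_g=0$ otherwise. Then $p_e=\tilde p_e+\alpha_{ef}v/\sqrt m$, with $d_e=|p_e|$ and $o_e=\langle h_e,p_e\rangle$. By (4),

$$\frac{|o_e|}{s_e}\le2+O_e+\varepsilon M_e,\qquad \frac{d_e}{s_e}\le1+(1+\varepsilon)M_e+C\sqrt nBO_e .$$

Choose $t=m\Xi^{-8}$. Induction gives $|o_e|\le3es_e$ and $d_e\le C'Bn^{3/2}es_e$, because $\varepsilon C'Bn^{5/2}\le1$.

Split the coordinates into at most $9\Xi^8$ blocks of size at most $t/4$. The sphere in each block has a $1/2$-net of size at most $5^{t/4}\le e^{t/2}$. A union bound over these nets, followed by Cauchy–Schwarz over the blocks, gives

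$$\|V_{ef}\|\le CBn^{5/2}\Xi^4m^{-1/2}s_e/s_f .\tag{5}$$

*Part 2.* The matrix $V_{ef}$ is $\mathcal F_{e-1}$-measurable, and any $k$ of its columns span a space of dimension at most $k$. Apply the Gaussian matrix bound to $W_e$ on this space, with $t=Ck\ell$, and take a union bound over the choices of rows and columns. The submatrix norms are then at most $C\sqrt{k\ell}\,\|V_{ef}\|$, with an extra factor $\nu$ when $e=n$. Now use (5).

*Part 3.* Take an independent $\zeta\sim\mathcal N(0,I)$ and let $p_e=s_fV_{ef}D_f\zeta$. Use $\pi_f=s_f\zeta$ and $\pi_g=W_gp_g$ for $g>f$. Then $p_e=\tilde p_e$, $d_f=s_f$ and $o_f=0$. With $t=t_0$, induction in (4) gives

$$M_e\le2,\qquad |o_e|\le2e\varepsilon s_e,\qquad |d_e^2-w_{ef}s_f^2|\le5e\varepsilon s_e^2 .$$

So $|V_{nf}D_f\zeta|^2$ is within $\Xi^6\iota s_n^2/s_f^2$ of $w_f$. If $\nu>0$, the third standard bound puts both $|V_{nf}D_f\zeta|^2$ and $|b_f|^2/\nu^2$ within $CB^2\Xi^{14}\iota s_n^2/s_f^2$ of $\|V_{nf}D_f\|_F^2$. The case $\nu=0$ is trivial. ∎

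**Proof of Lemma A.4.** Fix a sample. Primes denote values at $\theta$, and $\Delta$ denotes the change from $\theta_0$.

*Step 1: changes of slope.* Suppose that $|\Delta z_f|\le\epsilon\sqrt m$. Let $F_f$ be a diagonal matrix whose $j$-th entry is at most $\sup_{|x|\le|\Delta z_{f,j}|}|\phi_f'(z_{f,j}+x)-\phi_f'(z_{f,j})|$ in absolute value. We claim that

$$\|F_f\|\le2B,\qquad \|F_f\|_F\le\omega\sqrt m .\tag{6}$$

Under (S) this is immediate. Under (V), let $\vartheta=\bar\epsilon^{2/3}$. At most $\vartheta m$ coordinates move by more than $\vartheta$. The variation of $\phi_f'$ on $[z_{f,j}-\vartheta,z_{f,j}+\vartheta]$ lies in $[0,B]$ and has conditional mean at most $2B\vartheta$. Since $\vartheta m\ge t_0$, Chernoff's bound shows that these variations add up to at most $CB\vartheta m$ with high probability. Hence $\|F_f\|_F^2\le CB^2\vartheta m$, which proves (6). The rest of the proof is deterministic.

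*Step 2: a resolvent bound.* Let $\mathbf M$ be the strictly lower triangular block matrix with blocks $m^{-1/2}\alpha_{ef}W_e$. Let $\mathbf D$ and $\mathbf F$ be block diagonal, with $\mathbf F$ satisfying (6). Put

$$\mathbf L=(I-\mathbf{MD})^{-1},\qquad \mathbf L_F=(I-\mathbf M(\mathbf D+\mathbf F))^{-1}.$$

Then $\mathbf S=\mathbf{LM}$ has blocks $S_{ef}$, and the last block row of $\mathbf L$ is $(b_e^\top)_e$. Moreover,

$$\mathbf L=I+\mathbf{SD},\qquad \mathbf L_F=(I-\mathbf{SF})^{-1}\mathbf L=\mathbf L+\mathbf{SFL}_F .$$

Write $\|\cdot\|_*$ for the operator norm after block $(e,f)$ is multiplied by $s_f/s_e$. This norm is submultiplicative. Lemma A.3 gives $\|\mathbf S\|_*\le n\Xi^7$ and $\|\mathbf L\|_*\le\Xi^8$.

Split each $F_f$ into its entries above and below $\sqrt\omega$ in absolute value. There are at most $\omega m$ large entries. Part 2 of Lemma A.3 therefore gives $\|\mathbf{FSF}\|_*\le8nB^2\Xi^7\sqrt\omega$. It follows that

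$$\|(\mathbf{SF})^2\|_*\le8n^2B^2\Xi^{14}\sqrt\omega\le\tfrac12 .$$

Using $(I-X)^{-1}=(I+X)(I-X^2)^{-1}$, we obtain

$$\|\mathbf L_F\|_*\le\Xi^{16}.\tag{7}$$

*Step 3: the forward pass.* We show by induction that $|\Delta z_e|\le2\Xi^{16}Rs_e$, which is at most $\epsilon\sqrt m\,s_e/s$. If this holds before $e$, then for all $g\le e$,

$$|\Delta h_g|\le B\sqrt n\,\epsilon,\qquad |h_g'|\le2 .\tag{8}$$

For $f<e$, difference quotients give $\phi_f(z_f')-\phi_f(z_f)=(D_f+F_f)\Delta z_f$, with $F_f$ satisfying (6). Set the later $F_f$ to zero. In the blocks up to $e$, we then have

$$\Delta z=\mathbf M(\mathbf D+\mathbf F)\Delta z+v,\qquad v_g=\Delta W_gh_g' .$$

These blocks of $v$ have total norm at most $2R$, so (7) closes the induction.

*Step 4: the backward pass.* Now take $\mathbf F=\mathbf D'-\mathbf D$, which satisfies (6). By Part 2 of Lemma A.3 with $k=1$,

$$|S_{nf}F_f|\le\nu\Xi^7\omega s_n/s_f .$$

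So the last block row of $\mathbf L_F-\mathbf L=\mathbf{SFL}_F$ has weighted norm at most $\sqrt n\,\nu\Xi^{23}\omega$.

Next, $\mathbf L'=(I-\mathbf L_F\Delta\mathbf M\mathbf D')^{-1}\mathbf L_F$, and

$$\|\mathbf L_F\Delta\mathbf M\mathbf D'\|_*\le\Xi^{16}nBR/\sqrt m\le nB\epsilon/2\le\tfrac12 .$$

Hence $\|\mathbf L'-\mathbf L_F\|_*\le nB\Xi^{16}\epsilon$. Since every $s_e\ge1$, we conclude that

$$\Big(\sum_e|\Delta b_e|^2\Big)^{1/2}\le\Xi^{24}s(\nu\omega+\epsilon),\qquad \Big(\sum_e|b_e|^2\Big)^{1/2}\le\Xi^8s .$$

Together with (8), this bounds the change of $(b_eh_e^\top)_e$ by $\Xi^{25}s(\nu\omega+\epsilon)$. Sum the squares over the $N$ samples. ∎

**Proof of Lemma A.5.** Let $r=u(k)-y$ and $g=J(\theta_k)^\top r$, and suppose that the step from $\theta_k$ stays in the ball. The chain rule holds almost everywhere along the step for any version of $\sigma'$, because an absolutely continuous function has derivative zero almost everywhere on the preimage of a null set. Thus the next residual is $r_+=r-\eta\bar Jg$, where $\bar J$ is the average of $J$ along the step.

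The hypotheses give

$$|g|\ge0.9\sqrt\mu\,|r|,\qquad |(\bar J-J(\theta_k))^\top r|\le0.1|g|,\qquad \eta\|\bar J\|^2\le0.61 .$$

Therefore

$$|r_+|^2\le|r|^2-\eta|g|^2\le(1-\eta\mu/2)|r|^2,\qquad |r|-|r_+|\ge0.45\sqrt\mu\,\eta|g| .$$

By the second inequality, the completed steps have total length at most $2.3|y-u(0)|/\sqrt\mu$. The next step has length at most $\sqrt{0.61\eta}\,|y-u(0)|\le|y-u(0)|/\sqrt\mu$. By induction, every step stays in the ball. ∎

### A.3 Completion of the proofs

We take $c=232$. With high probability, $|u_i(0)|\le C\nu\sqrt{Qt_0}$ for all $i$. We also use the following calculation. If $\kappa\ge1$ and $\bar\epsilon\le\Xi^{17}\sqrt{\kappa/m}$, then

$$\omega\le\Xi^{-32}\kappa^{-1/2},\tag{9}$$

provided that $m\ge\Xi^{100}\kappa^2$ under (S), or $m\ge\Xi^{232}\kappa^4$ under (V).

**Proof of Theorem 3.1.** For ReLU, $\phi_f(t)=\sqrt2\,t_+$ and $\alpha_{ef}=A_{ef}\sqrt{q_f/q_e}$. The normalization identity gives $\alpha_{e0}^2+\sum_f\alpha_{ef}^2\le1$. Since $t\psi'_{ef}(t)=\psi_{ef}(t)\ge0$, it also gives $\sum_f|\varrho_{ef}|\le1$. Thus $\rho=s=1$ and $w_e\le1$, and (V) holds with $B=2$.

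The readout gradient and Lemma 3.4 give $J_0J_0^\top\succeq0.9\lambda I$. Lemmas A.2 and A.3 give

$$\|J_0\|^2\le\|J_0\|_F^2\le1.1N(Q+n).$$

Put $\kappa=N/\lambda_*$. By Lemma 3.3, $N/\lambda\le2n^2\kappa/\Pi$. The radius needed in Lemma A.5 is therefore at most $R=Cn\sqrt{t_0\kappa/\Pi}$. We may take $\epsilon=\Xi^{17}\sqrt{\kappa/(\Pi m)}$ in Lemma A.4, and (9) applies. Throughout the ball,

$$\frac{\|J(\theta)-J_0\|}{\sqrt\lambda}\le2n\Xi^{25}\Big(\nu\sqrt Q\,\sqrt\kappa\,\omega+\frac{\sqrt Q}{\Pi}\cdot\frac{\Xi^{17}\kappa}{\sqrt m}\Big)\le\frac1{25}.$$

The last inequality uses $\nu\sqrt Q\le1$ and $\sqrt Q\le\Pi$. This is where the exponential quantities cancel. Now apply Lemma A.5 with $\mu=\lambda$. ∎

**Proof of Theorem 4.2.** We have $J_0J_0^\top=Q\sum_e[\langle b_{e,i},b_{e,k}\rangle]_{ik}\circ\hat\Gamma_e$. The Schur product theorem gives

$$\lambda_{\min}(J_0J_0^\top)\ge Q\sum_e\lambda_{\min}(\hat\Gamma_e)\min_i|b_{e,i}|^2 .$$

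By Lemmas A.2 and A.3, and since $w_es_e^2\le s^2$, this is at least $\mu-2nNQs^2\Xi^{16}\iota\ge0.9\mu$. The same lemmas give $\|J_0\|_F^2\le1.1N\Theta$.

The required radius is at most $R=C\sqrt{NQt_0/\mu}$, so we may take $\epsilon=\Xi^{17}\sqrt{\kappa/m}$. By Lemma A.4 and (9), $\|J(\theta)-J_0\|\le2\Xi^{-7}\sqrt\mu$ in the ball. Apply Lemma A.5. ∎

## B Proofs for Section 3.3

For ReLU, the kernel recursion reads

$$\Gamma_e=\alpha_{e0}^2K^{(0)}+\sum_f\alpha_{ef}^2T(\Gamma_f)+\frac1\pi\Big(\sum_f\alpha_{ef}\Big)^2\mathbf{11}^\top .$$

We separate its constant part. Define

$$c_e=\sum_f\alpha_{ef}^2T(c_f)+\frac1\pi\Big(\sum_f\alpha_{ef}\Big)^2,\qquad G_e=\Gamma_e-c_e\mathbf{11}^\top,\qquad G_f^+=T(\Gamma_f)-T(c_f)\mathbf{11}^\top .$$

Then

$$G_e=\alpha_{e0}^2K^{(0)}+\sum_f\alpha_{ef}^2G_f^+ .\tag{10}$$

The diagonals of $G_f$ and $G_f^+$ are $\gamma_f=1-c_f$ and $\gamma_f^+$, where we write $x^+=T(1)-T(1-x)$. On $[0,1]$, the map $x\mapsto x^+$ is increasing and concave. The bound $\arccos(1-x)\le\frac\pi2\sqrt x$ gives $x^+\ge x(1-\sqrt x/3)\ge x/2$.

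If $G\succeq0$, $c\ge0$ and $c+\max_iG_{ii}\le1$, the power series of $T$ gives

$$T(c\mathbf{11}^\top+G)-T(c)\mathbf{11}^\top=\sum_{l\ge1}a_l(c)\,G^{\circ l},\qquad a_l(c)\ge0 .\tag{11}$$

By induction, all $G_e$ and $G_f^+$ are positive semidefinite.

**Proof of Lemma 3.3.** We first show that

$$G_f^+\succeq\lambda_*\gamma_f^+I\quad(f<n),\qquad G_n\succeq\lambda_*\gamma_nI .\tag{12}$$

Suppose that $G_f\succeq\lambda_*\gamma_fI$. Applying (11) to $G_f-\lambda_*\gamma_fI$ and restoring the diagonal gives

$$G_f^+\succeq(\lambda_*\gamma_f)^+I\succeq\lambda_*\gamma_f^+I,$$

by concavity. Together with (10), this proves (12) by induction when $\lambda_*=\lambda_{\min}(K^{(0)})$. Under the other choice of $\lambda_*$, edges leaving node $0$ have $G_f^+=T(K^{(0)})\succeq\lambda_*I$. All other indices have $\alpha_{e0}=0$, so the same induction applies.

Let $\beta_e=\Pi_e/q_e$. Then $\beta_e=\alpha_{e0}^2+\sum_f\alpha_{ef}^2\beta_f\le1$, while $\gamma_e=\alpha_{e0}^2+\sum_f\alpha_{ef}^2\gamma_f^+$. For $x\le n^{-2}$ we have $x^+\ge(1-\frac1{3n})x$. Monotonicity and induction give

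$$\gamma_e\ge n^{-2}\Big(1-\frac1{3n}\Big)^{e-1}\beta_e\ge\frac{\beta_e}{2n^2}.$$

Hence $\lambda\ge Q\lambda_*\gamma_n\ge\lambda_*\Pi/(2n^2)$.

Since $T$ is 1-Lipschitz, induction also gives $1-(\Gamma_e)_{12}\le2\beta_e$. So $\lambda\le2\Pi$ when $N\ge2$.

Finally, the path counts satisfy $P_e=A_{e0}+\sum_fA_{ef}P_f$. Minkowski's inequality gives $\sqrt{q_e}\le P_e$. Since the $A_{ef}$ are nonnegative integers, $q_e\ge1$ and $P_e\le\Pi_e$. ∎

**Proof of Lemma 3.4.** Work on the event of Lemma A.2, and put $\epsilon_1=\Xi^6\iota$. By (3), $\epsilon_1\le\Xi^{-100}(\lambda_*/N)^2$. Our aim is to prove that

$$\hat\Gamma_e\succeq(1-\varepsilon_e)G_e,\qquad \varepsilon_e=\frac e{50n}.\tag{13}$$

Let $U_f\in\mathbb R^{m\times N}$ have columns $\phi_f(z_{f,i})$. Let $\hat T_f$ be the Gram matrix of the columns of $U_f/\sqrt m$ after projection onto $\mathbf 1^\perp$.

*Step 1: different edges span almost orthogonal spaces.* Let $\mathsf P_f$ project onto the span of these centered columns, and let $\mathsf P_0$ project onto the span of the inputs. Given $\mathcal F_{f-1}$, the rows of $U_f$ are exchangeable. So $\mathbb E[\mathsf P_f\mid\mathcal F_{f-1}]$ is a multiple of the projection onto $\mathbf 1^\perp$, with trace at most $N$. For $g<f$, this gives

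$$\mathbb E\|\mathsf P_g\mathsf P_f\|_F^2\le\frac{N^2}{m-1}.$$

By Markov's inequality and the last term of (3), $\sum_{g\ne f}\|\mathsf P_g\mathsf P_f\|^2\le(100n)^{-2}$ with probability at least $1-\delta/10$. Project $h_e$ onto $\mathbf 1^\perp$ and bound the cross terms by Cauchy–Schwarz. We obtain

$$\hat\Gamma_e\succeq\Big(1-\frac1{100n}\Big)\Big(\alpha_{e0}^2K^{(0)}+\sum_f\alpha_{ef}^2\hat T_f\Big).\tag{14}$$

The error is multiplicative, so it is unaffected by the relative sizes of the branches.

*Step 2: one edge.* Condition on $\mathcal F_{f-1}$, and suppose that (13) and the bounds of Lemma A.2 hold at $f$. Put $G'=(1-\varepsilon_f)G_f$. The $m$ rows of preactivations are independent $\mathcal N(0,\hat\Gamma_f)$ vectors. Realize each as $g^0+g^1$, with independent

$$g^0\sim\mathcal N(0,\hat\Gamma_f-G'),\qquad g^1\sim\mathcal N(0,G').$$

Let $\bar U$ be the conditional mean of $U_f$ given all the $g^0$, and let $\tilde U=U_f-\bar U$. Let $\mathsf P$ project onto the span of $\mathbf 1$ and the columns of $\bar U$. Then

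$$\hat T_f\succeq\frac1m\tilde U^\top(I-\mathsf P)\tilde U .$$

Given the $g^0$, the projection $\mathsf P$ is fixed and has rank at most $N+1$. Each column of $\tilde U$ has independent centered entries of sub-Gaussian norm at most $C\sqrt{\gamma_f}$. Thus $\|\mathsf P\tilde U\|_F^2\le CN^2\gamma_ft_0$ with high probability.

Without conditioning on the $g^0$, the rows of $\tilde U$ are i.i.d. So, with high probability, $\tilde U^\top\tilde U/m$ is entrywise within $C\gamma_f\iota$ of its mean $\Sigma$.

To compute $\Sigma$, take an independent copy $g^2$ of $g^1$. The variables $g_i^0+g_i^1$ and $g_k^0+g_k^2$ have variances $\tau_{f,i}^2$ and $\tau_{f,k}^2$, and covariance $(\hat\Gamma_f-G')_{ik}$. The entry $\Sigma_{ik}$ is the expected product of the two features minus the same expectation for this pair. By homogeneity of ReLU,

$$\Sigma_{ik}=G'_{ik}\int_0^1T'\Big(\frac{(\hat\Gamma_f-xG')_{ik}}{\tau_{f,i}\tau_{f,k}}\Big)dx .$$

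The function $T'$ is $\frac12$-Hölder on $[-1,1]$, and $|G'_{ik}|\le\gamma_f$. Hence $\Sigma$ is entrywise within $C\gamma_f\sqrt{\epsilon_1}$ of $T(\Gamma_f)-T(\Gamma_f-G')$. By (11),

$$T(\Gamma_f)-T(\Gamma_f-G')=\sum_{l\ge1}a_l(c_f)(1-\varepsilon_f^l)G_f^{\circ l}\succeq(1-\varepsilon_f)G_f^+ .$$

Every error is proportional to $\gamma_f$, however small $\gamma_f$ is. Using (12) and $\gamma_f\le2\gamma_f^+$, we get

$$\hat T_f\succeq(1-\varepsilon_f)G_f^+-CN\gamma_f\sqrt{\epsilon_1}\,I\succeq\Big(1-\varepsilon_f-\frac1{100n}\Big)G_f^+ .$$

Together with (10) and (14), this proves (13) by induction.

*Step 3: restoring the constant part.* Let $\gamma_*=\lambda_*/(C_2N)$, with $C_2$ a large constant. Recall that $\lambda_{\min}(\Gamma_n)\ge\lambda_*\gamma_n$.

If $\gamma_n\ge\gamma_*$, then $\|\hat\Gamma_n-\Gamma_n\|\le N\epsilon_1\le0.1\lambda_{\min}(\Gamma_n)$, and we are done.

Otherwise, $\Lambda=\hat\Gamma_n-0.98G_n$ is positive semidefinite by (13), and all its entries are $1+O(\gamma_*)$. Put $E=\mathrm{diag}(\Lambda_{i1}/\sqrt{\Lambda_{11}})=I+O(\gamma_*)$. Cauchy–Schwarz gives $\Lambda\succeq E\mathbf{11}^\top E$, so

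$$E^{-1}\hat\Gamma_nE^{-1}\succeq\mathbf{11}^\top+0.98E^{-1}G_nE^{-1}\succeq0.98\,\Gamma_n-CN\gamma_*\gamma_nI .$$

For $C_2$ large, this yields $\lambda_{\min}(\hat\Gamma_n)\ge0.9\lambda_{\min}(\Gamma_n)$. Multiply by $Q$. ∎

## C Proofs for Section 4

Write $v(q)=c_\sigma\mathbb E\sigma(\sqrt q\,\xi)^2$, so that $v(1)=1$.

**Proof of Corollary 4.3.** Oddness gives $q_e=A_{e0}^2+\sum_fA_{ef}^2v(q_f)$. Hence $1\le q_e\le\bar q:=C_\sigma n\bar A^2$. For $q\ge1$ we have $\mathbb E\sigma'(\sqrt q\,\xi)^2\ge1/(C_\sigma\sqrt q)$, so (S) holds with $B\le C_\sigma\bar q$.

Let $v_{ef}=\mathbb E\psi_{ef}(\xi)^2$, so that $\alpha_{e0}^2+\sum_fv_{ef}=1$. Concavity and the Gaussian Poincaré inequality give

$$0\le\varrho_{ef}\le v_{ef}\le\alpha_{ef}^2 .$$

Thus $\rho=1$. Define $\beta_e=\alpha_{e0}^2+\sum_f\alpha_{ef}^2\beta_f$. Induction and Cauchy–Schwarz give $1\le s_e^2\le\beta_e$. Also $\beta_n=\sum_ew_e\alpha_{e0}^2\le\Theta/Q$.

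Define $q$ and $\beta$ at every node by the same formulas. They satisfy

$$q_e\beta_e=A_{e0}^2+\sum_fA_{ef}^2\chi_f\beta_f,\qquad \chi_f=c_\sigma q_f\,\mathbb E\sigma'(\sqrt{q_f}\,\xi)^2\ge v(q_f)\ge1 .$$

Along any edge, $\beta$ therefore decreases by a factor of at most $\bar q$. After a cut node $t$, the same recursions hold with $X^{(t)}$ as the input, and induction shows that $\beta$ never falls below its value at $t$. Hence $s^2\le\bar q^{\,\mathsf d}\beta_n\le\bar q^{\,\mathsf d}\Theta/Q$.

By the Hermite expansion, $\Gamma_e$ is a convex combination of $K^{(0)}$ and powers $\Gamma_f^{\circ l}$ with $l\ge1$. The Schur product theorem gives $\lambda_{\min}(\Gamma_f^{\circ l})\ge\lambda_{\min}(\Gamma_f)$. With the first choice of $\lambda_\dagger$, induction gives $\lambda_{\min}(\Gamma_e)\ge\lambda_\dagger$ for all $e$.

With the second choice, the terms with $f=1$ add up to a multiple of the kernel after the first edge. The same bound then holds for $e\ge2$, and $w_1\le\chi_1\sum_{e\ge2}w_e$.

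In both cases $\mu\ge\lambda_\dagger\Theta/C_\sigma$, and so $\kappa\le C_\sigma\bar q^{\,\mathsf d}N/\lambda_\dagger$. Apply Theorem 4.2. ∎

**Proof of Proposition 4.4.** Write $\sigma(t)=tS(t)$, where $S$ is the Gaussian or logistic distribution function. By symmetry,

$$\frac{v(q)}q=\frac{c_\sigma}4\,\mathbb E\Big[\xi^2\big(1+(2S(\sqrt q\,\xi)-1)^2\big)\Big].$$

This ratio has positive derivative on $(0,1]$ and equals $1$ at $q=1$. In particular, $c_\sigma\sigma'(0)^2=c_\sigma/4<1$. So there are $q_\circ,\vartheta\in(0,1)$ such that, for $q\le q_\circ$ and every centered Gaussian $\zeta$,

$$v(q)\le\vartheta q,\qquad c_\sigma\mathbb E[\sigma'(\sqrt q\,\xi)^2\zeta^2]\le\vartheta\,\mathbb E\zeta^2 .\tag{15}$$

For arbitrary $q$, both bounds hold with $L=c_\sigma\sup\sigma'^2$ in place of $\vartheta$. There is also $c_1>0$ such that $1-v(q)\ge(1+2c_1)(1-q)$ on $[q_\circ/2,1]$.

Let $\hat q_h=|X^{(h)}|^2$. Given the past, $\hat q_{h+1}$ has mean $v(\hat q_h)$, and its variance is at most $C/m$ when $\hat q_h\le1$. Fix a large constant $M$. By the central limit theorem, $1-\hat q_1\ge M/\sqrt m$ with probability at least some $p_0>0$, for all large $m$.

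While $\hat q_h\in(q_\circ/2,1)$, Chebyshev's inequality shows that $1-\hat q_h$ grows by a factor $1+c_1$, except with probability $C/(c_1^2m(1-\hat q_h)^2)$. These probabilities are bounded by a geometric series with sum at most $1/2$ when $M$ is large. So $\hat q_h$ reaches $[0,q_\circ/2]$ by time $h_0=O(\log m)$ with probability at least $p_0/2$.

By (15) and the maximal inequality for supermartingales, it then stays at most $q_\circ$ with probability at least $1/2$. Let $\mathcal A$ be the event that $\hat q_h\le q_\circ$ for all $h\ge h_0$. We have shown that $\mathbb P(\mathcal A)\ge p_0/4$.

Fix a layer $e$. Add an independent standard Gaussian perturbation to its preactivation, and let $p_h$ be the resulting derivative of $X^{(h)}$. Averaging over $a$ and over the perturbation gives

$$\mathbb E[|\nabla_{W_e}u|^2;\mathcal A]=\mathbb E[\hat q_{e-1}|p_H|^2;\mathcal A].$$

Consider the process equal to $\hat q_h$ for $h<e$ and to $\hat q_{e-1}|p_h|^2$ for $h\ge e$. In conditional mean, each step multiplies it by at most $L$, and by at most $\vartheta$ when the preceding $\hat q_h$ is at most $q_\circ$. The same holds for $|\nabla_au|^2=\hat q_H$. Therefore

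$$\mathbb E[|\nabla u|^2;\mathcal A]\le(H+1)L^{h_0}\vartheta^{H-h_0}.$$

For $H\ge C\log m$ with $C$ large, Markov's inequality gives $|\nabla u|^2\le1/8$ with probability at least $p_0/8$. The initial residual is almost surely nonzero. The first step then multiplies its square by $1-2\eta|\nabla u|^2+O(\eta^2)$, which exceeds $1-\eta/2$ for all small $\eta$. ∎
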